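# Transformers Can Solve In-Context Gaussian Regression in a Banach Space, with the Inverse Regularization in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Li, Kulick and Tang (2026) built a softmax transformer of polynomial size for in-context Gaussian kernel ridge regression, and asked whether such solvers extend to reproducing kernel Banach spaces. We determine how far they extend for the space of Gaussian mixtures with the total-variation norm. Let $d$ be the input dimension and $\lambda_0$ the regularization parameter. On bounded data, we construct a single-head transformer that evaluates an $\epsilon$-optimal predictor at every prompt length. As $\epsilon\to0$, its size is
$$\mathrm{poly}(d)\,(\log(1/\epsilon))^{O(\min\{d,\,1/\lambda_0\})}.$$
Thus there is no curse of dimension at fixed $\lambda_0$, although the centres of the Gaussians must be found by global optimization in $\mathbb R^d$. The construction uses a hidden convexity, which gives linear convergence without any non-degeneracy assumption. We then show that the exponent is optimal up to a constant factor. This is unconditional for the averaging attention used in the construction, and it holds for all transformers under the non-uniform exponential time hypothesis. Under that hypothesis, size $2^{\Omega(1/\lambda_0)}$ is necessary in a regime where ridge regression needs only $\mathrm{poly}(1/\lambda_0)$.

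## 1 Introduction

A transformer learns in context when it turns a prompt of labelled examples into a prediction while its weights stay fixed (Garg et al., 2022). One way to study this ability is to ask which learning algorithms a forward pass can run, and how large the network must be.

For linear models, transformers can run gradient and proximal gradient methods (von Oswald et al., 2023; Bai et al., 2023). Yan et al. (2026) treat a nonlinear problem, Gaussian kernel ridge regression (KRR), by implementing preconditioned Richardson iteration. For $N$ bounded examples, their depth and width are polynomial in $N$, $1/\lambda_0$ and $1/\epsilon$, and their embedding dimension is $d+11$. They close by asking whether similar solvers exist in reproducing kernel Banach spaces (RKBS).

We study the Banach counterpart of their space. Write $K_t(x)=e^{-|x-t|^2/2}$. For a finite signed measure $\mu$ on $\mathbb R^d$, let $f_\mu=\int K_t\,d\mu(t)$, and let $\|\mu\|$ be the total variation. The problem is to minimize
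$$J(\mu)=\frac1{2N}\sum_{i=1}^N\bigl(f_\mu(x_i)-y_i\bigr)^2+\lambda_0\|\mu\|.\tag{1}$$

A representer theorem still gives a solution with at most $N$ atoms, but they need not lie at the data points. They lie at global extrema of the smoothed residual $h(t)=\frac1N\sum_i r_iK_t(x_i)$, where $r_i=y_i-f_\mu(x_i)$. A solver must therefore control a nonconcave function of $d$ variables.

Our starting point is to multiply the optimality condition $\pm h\le\lambda_0$ by $e^{|t|^2/2}$. Differentiating twice gives
$$\nabla^2\Bigl[e^{|t|^2/2}\bigl(\lambda_0\mp h(t)\bigr)\Bigr]\succeq e^{|t|^2/2}(\lambda_0I-\Sigma),\qquad \Sigma=\frac1N\sum_i|r_i|\,x_ix_i^\top .\tag{2}$$
The trace of $\Sigma$ is bounded, so the bracketed function is convex along a subspace of codimension $O(1/\lambda_0)$. The construction searches globally only in the remaining directions. The lower bound shows that a prompt can encode a hard search problem in that many directions.

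The contributions are the following.

- **A Banach-space solver (Theorem 1).** One transformer solves (1) for all $N$. For fixed $\lambda_0$, its size is polynomial in $d$ and $\log(1/\epsilon)$.
- **A matching lower bound (Theorem 2).** The exponent $\min\{d,1/\lambda_0\}$ has the right order. Under the non-uniform exponential time hypothesis, the polynomial dependence on $1/\lambda_0$ obtained for KRR is impossible for (1).
- **A limit on the form of the guarantee (Proposition 3).** The exact Banach predictor can jump as the prompt moves, so no transformer approximates it uniformly. Our guarantee therefore concerns near-minimizers.

## 2 Related work

**In-context kernel methods.** Cheng et al. (2024) relate kernel attention to functional gradient descent. The closest work is Yan et al. (2026). Kang et al. (2026) also use Richardson iteration, and Young (2026) studies Chebyshev iteration. These papers concern Hilbert spaces. Ching et al. (2026) implement local polynomial regression, and Bai et al. (2023) implement the Lasso on a given finite dictionary. We know of no earlier transformer construction or lower bound for (1).

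**Optimization over measures.** For representer theorems in measure-space RKBS, see Bartolucci et al. (2023) and Wang et al. (2024). Conditional gradient methods for (1) call a global maximization oracle (Bredies and Pikkarainen, 2013). Bach (2017) relates the corresponding oracle for neural-network units to NP-hard problems. The linear rates of Flinth et al. (2021) and Chizat (2022) assume a non-degenerate solution, and Chizat's global guarantee uses exponentially many particles in $d$. Lee et al. (2021) find approximate modes of kernel density estimates by reducing to a dimension that grows polynomially in $1/\epsilon$. Our reduced dimension is independent of $\epsilon$.

**Borrowed techniques.** Searching only the nonconvex directions goes back to Vavasis (1992) for quadratic programs. Our descent argument adapts the analysis of conditional gradients on strongly convex sets (Levitin and Polyak, 1966). The inner iteration resembles subspace-constrained mean shift (Ozertem and Erdogmus, 2011), and shifted rounding grids are familiar from ReLU approximation (Lu et al., 2021). The lower bounds use variable grouping (Chen et al., 2006) and communication arguments (Sanford et al., 2023). Proposition 3 is modelled on a non-uniqueness example of Soloff et al. (2025) for maximum likelihood.

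## 3 Preliminaries

### 3.1 Transformers

We use the architecture of Yan et al. (2026), acting on tokens $z_i\in\mathbb R^D$.

**Definition 1 (Transformer).** A block applies an attention layer and then an MLP layer:
$$z_i\leftarrow z_i+\sum_{a=1}^H\sum_j\operatorname{softmax}_j\bigl(\langle W_Q^az_i,W_K^az_j\rangle+M^a_{ij}\bigr)W_V^az_j,$$
$$z_i\leftarrow z_i+W_{\rm out}\operatorname{ReLU}(W_{\rm in}z_i).$$
The masks $M^a$ have entries in $\{0,-\infty\}$. A transformer is a composition of blocks. It is *averaging* if every head returns the plain mean of the values of the $N$ context tokens.

**Definition 2 (Size).** A transformer has size at most $S$ if its depth, number of heads, embedding dimension and MLP width are at most $S$, and its weights are at most $2^S$ in absolute value.

### 3.2 In-context learning in the Gaussian measure space

**Regularized regression.** Write $\langle a,b\rangle_N=\frac1N\sum_{i\le N}a_ib_i$, identifying functions with their values at the context points. Let $J^*=\min J$. We use two standard facts (Bredies and Pikkarainen, 2013; Bartolucci et al., 2023). First, (1) has a minimizer with at most $N$ atoms. Second, if $\mu^*$ is any minimizer and $h^*$ is its smoothed residual, then
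$$|h^*|\le\lambda_0\ \text{ on }\mathbb R^d,\qquad h^*=\pm\lambda_0\ \text{ on the support of }(\mu^*)^{\pm}.\tag{3}$$
We also use that $K_t(x)$ lies in $(0,1]$ and is 1-Lipschitz in each argument.

**In-context learning.** The tokens are $z_i=[x_i;y_i;1;\mathbf 0]$ for $i\le N+1$, with $y_{N+1}=0$. The output is the label coordinate of the last token. The lower bounds also allow the squared norms, indicators and dummy token of Yan et al.

**Definition 3 (Solver).** A transformer is an *$\epsilon$-solver at length $N$* if, for every prompt satisfying the assumptions below, there is a measure $\mu$ with
$$J(\mu)\le J^*+\epsilon,\qquad|\text{output}-f_\mu(x_{N+1})|\le\epsilon .$$

By (3), such a measure satisfies $\|f_\mu-f_{\mu^*}\|_N^2\le2\epsilon$.

## 4 Main Result: An End-to-End Construction

**Assumptions.** We assume $|x_i|\le R$ for $i\le N+1$, where $R\ge1$, together with $|y_i|\le1$ and $\lambda_0\in(0,1]$. Other bandwidths and label bounds reduce to these by rescaling. Set
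$$k=\lceil 8R^2/\lambda_0\rceil,\qquad k_*=\min\{d,k\},\qquad\gamma=\lambda_0^3/100 .$$

**Theorem 1.** For every $\epsilon\in(0,1/2]$, there is a single-head averaging transformer of size
$$d^{O(1)}\bigl(k+\log(1/\epsilon)\bigr)^{O(k_*)}$$
that is an $\epsilon$-solver at every length $N$. The implied constants are absolute, and the measure $\mu$ does not depend on the query.

Appendix A analyses the algorithm, Appendix B supplies the ReLU modules, and Appendix C assembles the transformer.

**Algorithm–architecture correspondence.** Let $U$ contain the leading $k_*$ eigenvectors of $\Sigma$. For each sign, the bracketed function in (2) has a unique minimizer on each affine space $\{t:U^\top t=u\}$. As $u$ varies, these minimizers form a $k_*$-dimensional surface, which we call a *sheet*. The transformer repeats
$$\mu\leftarrow(1-\gamma)\mu+\nu,\tag{4}$$
where $\nu$ is a nearly optimal correction supported on the two sheets.

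Plain Richardson iteration for KRR has the same form: it shrinks the current function and adds a multiple of $h$. Here $h$ determines where the correction may be placed. Attention computes all sums over examples, and the MLPs do the rest.

**Scaling of the size.** The iteration needs $\lceil\gamma^{-1}\log(1/\epsilon)\rceil$ steps, whatever $N$, $d$ and $R$ are. The exponent $k_*$ comes from describing the sheets. They are analytic, so $(k+\log(1/\epsilon))^{O(k_*)}$ interpolation nodes suffice. Since attention only averages, a forward pass at fixed $\lambda_0$ and $R$ costs $N\,\mathrm{poly}(d,\log(1/\epsilon))$ arithmetic operations.

## 5 Lower Bounds

The *non-uniform exponential time hypothesis* (ETH; cf. Impagliazzo and Paturi, 2001) states that, for some $\delta_0>0$ and infinitely many $n$, Boolean circuits deciding 3-SAT on $n$ variables need size $2^{\delta_0n}$.

**Theorem 2.** Let $R=1$. There are constants $c,C>0$, depending on $\delta_0$ in (b) and (c), with the following properties. In (a) and (b), fix $d$ and $\lambda_0$ with $d_*:=\min\{d,1/\lambda_0\}\ge C$.

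(a) For every sufficiently small $\epsilon$, there is a length $N$ at which every averaging $\epsilon$-solver has size at least $(\log(1/\epsilon))^{c\,d_*}$.

(b) Under ETH, the same bound holds for all transformers along a sequence $\epsilon\to0$, at lengths $N\le(\log(1/\epsilon))^C$.

(c) Under ETH, there is a sequence $\lambda_0\to0$, with $d,N,1/\epsilon\le\lambda_0^{-C}$, along which every $\epsilon$-solver has size at least $2^{c/\lambda_0}$.

Part (a) shows that the exponent in Theorem 1 is optimal within the construction's own class. The separation from KRR comes from part (c), where the transformer of Yan et al. has size $\mathrm{poly}(1/\lambda_0)$.

**Regularization that decreases with the prompt length.** Yan et al. also consider $\lambda_0=\lambda/N$ with $\lambda$ fixed, and obtain size polynomial in $N$ and $1/\epsilon$. In that regime, the proof of (c) gives a lower bound of $2^{N^{\Omega(1)}}$ for (1) at $\epsilon=N^{-O(1)}$, under ETH and for infinitely many $N$.

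The next result explains the use of near-minimizers in Definition 3.

**Proposition 3.** Let $d=18$, $N=36$, $R=3$ and $\lambda_0\le1/72$. No continuous function of the prompt is always within $1/100$ of the prediction of an exact minimizer of (1).

Both results are proved in Appendix D.

## 6 Discussion

For the Gaussian measure space, the answer to the question of Yan et al. depends on the regularization. Efficient solvers exist at each fixed $\lambda_0$, and under ETH they cannot remain efficient as $\lambda_0\to0$. The lower bound for unrestricted transformers is conditional, as one expects for a model that can simulate Boolean circuits.

The construction concerns expressivity. Its MLPs simulate a convex programming algorithm, and we do not suggest that training finds it. We have characterized total size only. Whether polynomial width allows total depth $O(\log(1/\epsilon))$ at fixed $\lambda_0$ remains open.

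## Appendix A. Error Analysis of the Inexact Iteration

### A.1 Convexity and descent

Fix $f\in\mathbb R^N$ whose residual $r=y-f$ satisfies $\|r\|_N\le2$. Define $h$ and $\Sigma$ from $r$ as in Section 1. For $s=\pm1$, put
$$g_s=\lambda_0-sh,\qquad E(t)=e^{|t|^2/2},\qquad\Phi_s=Eg_s,\qquad F(t)=\frac1N\sum_ir_iK_t(x_i)x_i .$$
Then $|g_s|\le3$, $|F|\le2R$ and $\operatorname{tr}\Sigma\le2R^2$.

Let $U\in\mathbb R^{d\times k_*}$ have orthonormal columns. Let $V$ be the orthogonal complement of its range, and let $P=I-UU^\top$. Call $U$ *admissible* if $e^\top\Sigma e\le\lambda_0/2$ for every unit vector $e\in V$.

**Lemma 4.**

(a) If $\Sigma'$ is symmetric and $\|\Sigma'-\Sigma\|\le\lambda_0/8$, then its leading $k_*$ eigenvectors are admissible.

(b) For admissible $U$, the function $\Phi_s-\frac{\lambda_0}2E$ is convex on every translate of $V$. In particular, $e^\top\nabla^2\Phi_s\,e\ge\frac{\lambda_0}2E$ for unit $e\in V$.

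*Proof.* There is nothing to prove if $d\le k$. Otherwise, the $(k+1)$-st eigenvalue of $\Sigma$ is at most $2R^2/k\le\lambda_0/4$. Weyl's inequality gives $e^\top\Sigma e\le\lambda_0/4+2\cdot\lambda_0/8$, proving (a).

For (b), note that $Eh=\frac1N\sum_ir_ie^{\langle x_i,t\rangle-|x_i|^2/2}$. Hence
$$\nabla^2(Eh)=\frac EN\sum_ir_iK_t(x_i)x_ix_i^\top ,$$
which lies between $-E\Sigma$ and $E\Sigma$. Also $\nabla^2E=E(I+tt^\top)\succeq EI$. These prove (b), as well as (2). ∎

Fix an admissible $U$. By strong convexity, $\Phi_s$ has a unique minimizer $\tau_s(u)$ on $Uu+V$. The map $\tau_s$ parametrizes a sheet. Since $\nabla\Phi_s=E\cdot(\lambda_0t-sF)$, we have $\tau_s(u)=Uu+z$, where $z$ is the unique zero in $V$ of
$$\Psi(u,z)=\lambda_0z-sPF(Uu+z)=\frac{P\nabla\Phi_s}{E}(Uu+z).\tag{5}$$
In particular, $|z|\le2R/\lambda_0\le k/4$.

The quantity $g_s(t)$ is the linearized cost of an atom of sign $s$ at $t$. The next lemma moves any atom onto a sheet, with a saving that is quadratic in the change of the function.

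**Lemma 5.** For $t\in\mathbb R^d$ and $\tau=\tau_s(U^\top t)$, there is $\rho\in(0,25/\lambda_0]$ with
$$\rho\,g_s(\tau)+\frac{\lambda_0^2}{200}\,\|K_t-\rho K_\tau\|_\infty^2\le g_s(t).\tag{6}$$

*Proof.* Let $\rho=E(\tau)/E(t)$ and $\delta=|t-\tau|$. Then $-\langle\tau,t-\tau\rangle=\log\rho+\delta^2/2$.

Apply the tangent inequality at $\tau$ to the convex function in Lemma 4(b). Using $\langle\nabla\Phi_s(\tau),t-\tau\rangle=0$ and dividing by $E(t)$, we obtain
$$g_s(t)\ge\rho\,g_s(\tau)+\frac{\lambda_0}2\Bigl(\phi(\rho)+\frac{\rho\delta^2}2\Bigr),\qquad\phi(\rho)=1-\rho+\rho\log\rho .\tag{7}$$

Put $\bar\rho=25/\lambda_0$, and suppose first that $\rho\le\bar\rho$. Since $\phi(1)=\phi'(1)=0$ and $\phi''\ge1/\bar\rho$ on $(0,\bar\rho]$, we have $(1-\rho)^2\le2\bar\rho\,\phi(\rho)$. Therefore
$$\|K_t-\rho K_\tau\|_\infty^2\le(|1-\rho|+\rho\delta)^2\le4\bar\rho\bigl(\phi(\rho)+\rho\delta^2/2\bigr),$$
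and (6) follows from (7).

If $\rho>\bar\rho$, then $\log\rho\ge3$ and $\phi(\rho)\ge2\rho$. Now (7) gives $g_s(\tau)\le3/\rho-\lambda_0\le-\lambda_0/2$. Use the weight $8/\lambda_0$ in place of $\rho$. The left side of (6) is then at most $-4+64/200<-3\le g_s(t)$. ∎

**Proposition 6.** There is a finitely supported measure $\nu$ on $\tau_+([-k,k]^{k_*})\cup\tau_-([-k,k]^{k_*})$ with $\|\nu\|\le1$ and
$$\tfrac12\|y-(1-\gamma)f-f_\nu\|_N^2+\lambda_0\|\nu\|\le\tfrac{1-\gamma}2\|y-f\|_N^2+\gamma J^*.\tag{8}$$

*Proof.* Let $\mu^*=\sum_as_aw_a\delta_{t_a}$ be a minimizer, with distinct $t_a$, signs $s_a$ and weights $w_a>0$. Write $f^*=f_{\mu^*}$. From $J^*\le J(0)\le1/2$ we get $\|\mu^*\|\le1/(2\lambda_0)$ and $\|y-f^*\|_N\le1$. By (3), $\lambda_0\le e^{-(|t_a|-R)_+^2/2}$, so
$$|t_a|\le R+\sqrt{2\log(1/\lambda_0)}\le k.$$

Lemma 5 gives a point $\tau_a$ and a weight $\rho_a$ for each atom. Put
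$$\bar\nu=\sum_as_aw_a\rho_a\delta_{\tau_a},\qquad\nu=\gamma\bar\nu,\qquad A=\sum_aw_a\|K_{t_a}-\rho_aK_{\tau_a}\|_\infty^2 .$$
Then $\|\nu\|\le25\gamma/(2\lambda_0^2)\le1$. Let $\mathcal L(\mu)=\lambda_0\|\mu\|-\langle r,f_\mu\rangle_N$. Summing (6) and applying Cauchy–Schwarz give, respectively,
$$\mathcal L(\bar\nu)-\mathcal L(\mu^*)\le-\frac{\lambda_0^2A}{200},\qquad\|f_{\bar\nu}-f^*\|_N^2\le\frac A{2\lambda_0}.$$

Expanding the squares around $f$, the left side of (8) minus the right side equals
$$\gamma\bigl(\mathcal L(\bar\nu)-\mathcal L(\mu^*)\bigr)+\frac{\gamma^2}2\|f_{\bar\nu}-f\|_N^2-\frac\gamma2\|f^*-f\|_N^2 .$$
Use $\|f_{\bar\nu}-f\|_N^2\le2\|f_{\bar\nu}-f^*\|_N^2+2\|f^*-f\|_N^2$ and $\gamma\le1/2$. The difference is then at most
$$\gamma A\Bigl(\frac{\gamma}{2\lambda_0}-\frac{\lambda_0^2}{200}\Bigr)=0.\qquad∎$$

**Theorem 7 (Inexact iteration).** Let $\xi=\gamma\epsilon/40$ and $L=\lceil\gamma^{-1}\log(1/\epsilon)\rceil$. Start from $f=0\in\mathbb R^{N+1}$ and $\mu=0$. Suppose that, whenever $\|y-f\|_N\le2$ and $\max_i|f_i|\le2/\gamma$, one step produces $f^+$ and a measure $\nu$ with $\|\nu\|\le1$ such that
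$$\max_{i\le N+1}\bigl|f_i^+-(1-\gamma)f_i-f_\nu(x_i)\bigr|\le2\xi,\tag{9}$$
$$\tfrac12\|y-f^+\|_N^2+\lambda_0\|\nu\|\le\tfrac{1-\gamma}2\|y-f\|_N^2+\gamma J^*+10\xi .\tag{10}$$
Update $\mu$ by (4). After $L$ steps, $J(\mu)\le J^*+\epsilon$ and $|f_{N+1}-f_\mu(x_{N+1})|\le\epsilon$.

*Proof.* Put $\Gamma=\frac12\|y-f\|_N^2+\lambda_0\|\mu\|$. By (10), $\Gamma^+\le(1-\gamma)\Gamma+\gamma J^*+10\xi$. Inductively $\Gamma\le1/2+\epsilon/4$, which preserves $\|y-f\|_N\le2$. By (9), the bounds $|f_i|\le2/\gamma$ and $|f_i-f_\mu(x_i)|\le2\xi/\gamma=\epsilon/20$ are also preserved.

After $L$ steps, $\Gamma\le J^*+\epsilon/2+\epsilon/4$, and $J(\mu)\le\Gamma+3\epsilon/20$. ∎

### A.2 Computing and interpolating the sheets

**Lemma 8.** Fix $u$ and $s$, and let $z_0$ be the zero of (5). Starting from $z=0$, apply
$$z\leftarrow Pz-k^{-5}\Psi(u,Pz)$$
with an error of norm at most $\zeta\le k^{-8}$ per step. After $n$ steps, $|z-z_0|\le\frac k4(1-k^{-8})^n+k^8\zeta$.

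*Proof.* Projection onto $V$ does not increase the distance to $z_0$. So consider $z\in V$ with $|z-z_0|\le k/2$, and hence $|z|\le k$.

Along $t_\sigma=Uu+z+\sigma(z_0-z)$ we have $E(t_\sigma)/E(t_0)\ge e^{-\sigma k^2/2}$. Integrating the Hessian bound of Lemma 4(b), and using $\lambda_0\ge8/k$, gives
$$\langle\Psi(u,z),z-z_0\rangle\ge\frac{\lambda_0}2|z-z_0|^2\int_0^1e^{-\sigma k^2/2}\,d\sigma\ge4k^{-3}|z-z_0|^2.$$
Also $|\Psi(u,z)|\le(\lambda_0+2R)|z-z_0|\le k|z-z_0|$. An exact step therefore multiplies the squared distance by at most $1-7k^{-8}$. The claimed bound follows by induction, and it keeps the iterates within $k/2$ of $z_0$. ∎

Partition $[-k,k]^{k_*}$ into cubes of half-side $\varrho=1/(640k^3)$. Let $\Theta$ be the disjoint union of two copies of these closed cubes, one for each sign. Write $\tau(\theta)$ for the sheet point indexed by $\theta\in\Theta$.

On each cube, take the tensor grid with $m\ge2$ equally spaced nodes per axis. Let $t_1,\dots,t_p$ be the sheet points at all these nodes, so that $p=2(640k^4m)^{k_*}$. Let $\ell(\theta)\in\mathbb R^p$ list the Lagrange basis polynomials of the cube of $\theta$, padded with zeros. The map $\ell$ does not depend on the prompt.

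**Lemma 9.** For all $\theta\in\Theta$,
$$\|\ell(\theta)\|_1\le6^{km},\qquad\Bigl\|K_{\tau(\theta)}-\sum_\alpha\ell_\alpha(\theta)K_{t_\alpha}\Bigr\|_\infty\le3^k2^{-m}.$$

*Proof.* In one variable, with $n=m-1$, the absolute values of the basis polynomials sum to at most $\sum_jn^n/(j!(n-j)!)\le(2e)^n$. This gives the first bound.

For the second, we extend the sheets holomorphically. For complex $t$ and real $x$, we have $|K_t(x)|\le e^{|\operatorname{Im}t|^2/2}$. Thus $|F|\le4R$ when $|\operatorname{Im}t|\le1$. Cauchy's estimates give $\|DF\|\le8R$ and $\|D^2F\|\le32R$ when $|\operatorname{Im}t|\le1/4$.

Let $u_0$ be the centre of a cube and $z_0$ the corresponding zero of (5). By (5) and Lemma 4(b), the operator $B=\partial_z\Psi(u_0,z_0)$ on $V$ is symmetric with $B\succeq\lambda_0/2$. Consider $z\mapsto z-B^{-1}\Psi(u,z)$ for complex arguments with
$$|z-z_0|\le\frac1{32k},\qquad|u-u_0|\le\frac1{128k^2}.$$
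Since $R/\lambda_0\le k/8$, its derivative has norm at most $(2/\lambda_0)\cdot32R\cdot2/(32k)\le1/2$. It moves $z_0$ by at most $(2/\lambda_0)\cdot8R/(128k^2)\le1/(64k)$. It is therefore a contraction of the ball in $z$, and its fixed point is holomorphic in $u$. For real $u$ the fixed point is real, so it gives the sheet.

Consequently, $u\mapsto K_{\tau_s(u)}(x)$ is holomorphic and bounded by 2 on the closed polydisc of radius $5\varrho$ about $u_0$. Apply Cauchy's integral formula on this polydisc, with integration variables $\zeta_j$. Interpolation multiplies each factor $(\zeta_j-u_j)^{-1}$ by $1-\omega_j(u_j)/\omega_j(\zeta_j)$, where $\omega_j$ is the node polynomial. On the cube, $|\omega_j(u_j)/\omega_j(\zeta_j)|\le2^{-m}$. The error is at most
$$2(5/4)^k\bigl((1+2^{-m})^k-1\bigr)\le3^k2^{-m}.\qquad∎$$

## Appendix B. Approximation by ReLU Networks

Eigenvectors and minimizers need not depend continuously on their data. We handle this by computing several candidates and giving weight zero to any candidate affected by a rounding boundary.

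**Lemma 10.** Let a Boolean circuit $\mathcal C$ map vectors in $[-2^b,2^b]^n\cap2^{-b}\mathbb Z^n$ to fixed-point vectors. There is a ReLU network, with size and log-weights polynomial in $n$, $b$ and $|\mathcal C|$, that does the following. On input $v\in[-2^b,2^b]^n$, it returns at most $2n$ pairs $(\pi_a,o_a)$ and the sum $\sum_a\pi_ao_a$. The $\pi_a$ form a probability vector. Whenever $\pi_a>0$, we have $o_a=\mathcal C(v_a)$ for some $v_a$ with $\|v_a-v\|_\infty\le2^{-b}$.

*Proof.* Let $T$ be the least power of two exceeding $n$, and let clip denote truncation to $[0,1]$. For $0\le a<T$, put $u_{aj}=2^b(v_j+2^b)+a/T$ and
$$\chi_a=\operatorname{clip}\Bigl(4T\min_j\operatorname{dist}(u_{aj},\mathbb Z)-1\Bigr),\qquad\pi_a=\operatorname{clip}\sum_{a'\le a}\chi_{a'}-\operatorname{clip}\sum_{a'<a}\chi_{a'}.$$
The distance to $\mathbb Z$ is computed by the folds $u\mapsto\min(u,2^i-u)$ for $i=2b+2,\dots,0$. For each $j$, at most one shift $a$ has distance below $1/(2T)$. Hence some $\chi_a$ equals 1, and $\pi$ is a probability vector.

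If $\pi_a>0$, all distances for that shift exceed $1/(4T)$. The bits of $\lfloor u_{aj}\rfloor$ are then extracted exactly, from the top down, by computing $\operatorname{clip}(4T(u-2^i))$ and subtracting $2^i$ times the result from $u$. They encode $v_{aj}=2^{-b}\lfloor u_{aj}\rfloor-2^b$.

Evaluate the circuit with $\min$, $\max$ and $u\mapsto1-u$. Every wire stays in $[0,1]$, and it is correct when $\pi_a>0$. For each output wire $\beta$, we have $\pi_a\beta=\min(\pi_a,\beta)$. This gives the weighted sum exactly. ∎

We use three published algorithms.

- **(F1)** Given a rational symmetric matrix and $b$, one can compute in polynomial time a matrix within $2^{-b}$ of an ordered orthonormal eigenbasis of some symmetric matrix within $2^{-b}$ of the input. Jacobi's method does this (Golub and Van Loan, 2013, §8.5).
- **(F2)** Feasibility of $s$ polynomial inequalities of degree at most $\Delta\ge2$ in $n$ real variables, with $b$-bit integer coefficients, is decidable in $\mathrm{poly}(b)(s\Delta)^{O(n)}$ bit operations (Renegar, 1992, Theorem 1.1).
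- **(F3)** Suppose a convex body contains a given ball of radius $2^{-b}$ and lies in the ball of radius $2^b$ about the origin. Given an oracle approximating its support function, a rational convex quadratic can be minimized over it to accuracy $2^{-b}$ in oracle-polynomial time (Grötschel et al., 1988, Theorems 4.4.4 and 4.3.13). A small contraction toward the inner ball makes the output exactly feasible.

Define the convex body
$$\mathcal M=\operatorname{conv}\bigl(\{0\}\cup\{(\pm\ell(\theta),1):\theta\in\Theta\}\bigr)\subset\mathbb R^{p+1}.$$
A pair $(c,w)$ belongs to $\mathcal M$ exactly when $c=\int\ell\,d\sigma$ for a finitely supported signed measure $\sigma$ on $\Theta$ with $\|\sigma\|\le w\le1$.

**Corollary 11.**

(a) Suppose a function on $[-2^b,2^b]^n$ is $2^b$-Lipschitz and computable in time polynomial in $n$ and the precision. Then it has a uniform $2^{-b}$-approximation by a ReLU network of size $\mathrm{poly}(n,b)$.

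(b) Let $Q(c,w)=\frac12(1,-c)\,G\,(1,-c)^\top+\lambda_0w$, where $G\succeq0$ has entries bounded by 4. There is a ReLU network of size $\mathrm{poly}(p,\log(1/\xi))$ that returns a $\xi$-minimizer of $Q$ on $\mathcal M$. It needs only an approximation of $G$ accurate to $O(km+\log(p/\xi))$ bits.

*Proof.* Polynomial-time algorithms have polynomial-size circuits. For (a), apply Lemma 10 at higher precision. Every candidate of positive weight is accurate, so their mean is accurate.

For (b), note that $\ell$ takes every standard basis vector as a value. Thus $\mathcal M$ contains $\{\|c\|_1\le w\le1\}$, and hence the ball of radius $1/(8p)$ about $(0,1/2)$. Lemma 9 bounds its outer radius by $1+6^{km}$.

Evaluating the support function of $\mathcal M$ amounts to maximizing polynomials of degree at most $k_*m$ over cubes of dimension $k_*$. Bisection and (F2) do this in time polynomial in $p$ and the precision.

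If the rounded symmetric input has entrywise error at most $\zeta$, add $(p+1)\zeta I$ to make it positive semidefinite. The resulting objective differs from $Q$ on $\mathcal M$ by at most $(p+2)\zeta(1+6^{km})^2$. Apply (F3) and then Lemma 10. Every candidate of positive weight is a $\xi$-minimizer of $Q$. By convexity, so is their mean. ∎

## Appendix C. Construction of the Transformer

### C.1 Overview

Token $i$ stores $x_i$, $y_i$ and a current value $f_i$, initially zero. The measure $\mu$ appears only in the analysis.

Any ReLU network can be run at every token by MLP-only blocks that write each layer into fresh coordinates. The constant coordinate supplies the biases. A single head with $W_Q=0$ and the test token masked gives every token the context mean of any chosen coordinates. Quantities computed from these means are the same at all tokens and do not depend on the query.

Take $\xi$ from Theorem 7, and set
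$$m=\lceil\log_2(2\cdot3^k/\xi)\rceil=O(k+\log(1/\epsilon)).$$
Each module clips its inputs and outputs to fixed boxes that contain their valid values. The boxes and the Lipschitz constants of the arithmetic below are bounded by $2^{\mathrm{poly}(k,m,\log d)}$. A precision of $\mathrm{poly}(k,m,\log d)$ bits therefore meets all the stated tolerances.

### C.2 Iteration phase

Assume $\|y-f\|_N\le2$ and $\max_i|f_i|\le2/\gamma$. The sheets are those of the stored residual $r=y-f$.

**Step 1: the subspace.** Each token approximates $|r_i|x_ix_i^\top$, and attention averages the results. Apply Lemma 10 to (F1). This gives $O(d^2)$ candidate bases with weights $\pi_a$. By Lemma 4(a), each candidate of positive weight agrees to working precision with an admissible $U_a$.

Steps 2 and 3 run in parallel for all candidates. The claims in them concern candidates of positive weight.

**Step 2: the nodes.** Run Lemma 8 at all $p$ grid nodes in parallel. In each step, the tokens approximate $r_iK_t(x_i)x_i$, attention averages them, and an MLP module updates $z$. Rounding errors, including the error in $U_a$, are part of $\zeta$. After $O(k^9m)$ steps we have points $\tilde t_\alpha$ with $|\tilde t_\alpha-t_\alpha|\le6^{-km}\xi/2$.

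Write $\hat f_c=\sum_\alpha c_\alpha K_{\tilde t_\alpha}$. Suppose $(c,w)\in\mathcal M$ is represented by $\sigma$, and let $\nu$ be the image of $\sigma$ under $\tau$. Lemma 9 gives
$$\|\nu\|\le w,\qquad\|\hat f_c-f_\nu\|_\infty\le\xi .\tag{11}$$

**Step 3: the correction.** Put $\bar y=y-(1-\gamma)f=(1-\gamma)r+\gamma y$, so that $\|\bar y\|_N\le2$. Tokenwise products and one attention layer approximate the Gram matrix of $\bar y,K_{\tilde t_1},\dots,K_{\tilde t_p}$. Corollary 11(b) then returns a $\xi$-minimizer $(c_a,w_a)\in\mathcal M$ of
$$Q_a(c,w)=\tfrac12\|\bar y-\hat f_c\|_N^2+\lambda_0w .$$

**Step 4: the update.** Every token, including the test token, computes
$$f_i^+=(1-\gamma)f_i+\sum_a\pi_a\hat f_{c_a}(x_i)$$
to accuracy $\xi$, using each candidate's own nodes. Candidates of weight zero do not affect this expression.

### C.3 Read-out and analysis

After $L$ iterations, a final MLP adds $f_i$ to the label coordinate. The output is $f_{N+1}$.

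*Proof of Theorem 1.* Let $B$ denote the right side of (8). Every measure $\nu$ with $\|\nu\|\le1$ satisfies $\|\bar y-f_\nu\|_N\le3$. Proposition 6 and (11) therefore give $\min_{\mathcal M}Q_a\le B+4\xi$. Hence $Q_a(c_a,w_a)\le B+5\xi$ whenever $\pi_a>0$.

Let $\nu_a$ correspond to $(c_a,w_a)$ as in (11), and put $\nu=\sum_a\pi_a\nu_a$. Then $\|\nu\|\le\sum_a\pi_aw_a\le1$, and (9) holds. By convexity, the bound $B+5\xi$ passes to the mixture. The error in Step 4 adds at most $5\xi$, which proves (10).

Theorem 7 shows that the network is an $\epsilon$-solver. All the measures used depend only on the context.

There are $L=O(k^3m)$ iterations, each built from modules of total size $\mathrm{poly}(d,p)$. Since $m\ge k$, we have $p=m^{O(k_*)}$, which gives the stated size. No weight depends on $N$. ∎

## Appendix D. Hard Prompts

### D.1 Encoding constraint satisfaction

We build a smoothed label function whose maxima form a torus of dimension $q$, and then write constraints on that torus.

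**Proposition 12.** Let $2\le q\le\min\{d/2,\,1/(400\lambda_0)\}$. Consider instances with $q$ variables in $\mathbb Z_m$, $m\ge2$, and $s\ge1$ constraints, each on at most $w$ variables, where $1\le w\le q$. Put $\beta=wm\log(qm)+\log s$.

There are a gap $\Delta\in[\lambda_0e^{-O(\beta)},1]$ and a length $N$ with $sq\le N\le sq\,O(\beta)^{2w}$. Neither depends on the instance, and $N$ does not depend on $\lambda_0$. Each instance has a prompt of length $N$, with $R=1$ and query $0$, such that:

(i) The context consists of a fixed block and, for each constraint, a block of fixed length that depends only on that constraint.

(ii) If $\epsilon\le10^{-4}\Delta^2$, every $\epsilon$-solver outputs at least $19\cdot10^{-4}\Delta$ on satisfiable instances and at most $4\cdot10^{-4}\Delta$ on the others.

*Proof.* All points will lie in $\mathbb R^{2q}$. We may take $d=2q$: replacing mass at $(t,t')$ by $e^{-|t'|^2/2}$ times that mass at $(t,0)$ preserves $f_\mu$ on $\mathbb R^{2q}$ and does not increase $\|\mu\|$.

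*Step 1: a torus of maxima.* Write $t=(t_1,\dots,t_q)$ with $t_j\in\mathbb R^2$. Let $\omega_{j,a}$ be the uniform probability measure on the circle of radius $a$ in the $j$-th plane, and set
$$\sigma_0=\sum_{j=1}^q\bigl(3e^{1/8}\omega_{j,1/2}-e^{1/4}\omega_{j,1/\sqrt2}-2\delta_0\bigr),\qquad\|\sigma_0\|\le6.7q .$$
Here $\delta_0$ is the point mass at the origin. Put $v_j=|t_j|^2$ and $v=\sum_jv_j$. The series for the Bessel function $I_0$ gives
$$G(t):=f_{\sigma_0}(t)=e^{-v/2}\sum_j\psi(v_j),\qquad\psi(u)=\sum_{n\ge1}\frac{3-2^n}{n!^2}\Bigl(\frac u{16}\Bigr)^n .$$
On $[0,\infty)$ we have $\psi(u)\le u/16$ and $\psi''\le-1/512$. Also $G^*:=\max G\ge e^{-1}\psi(2)>0.044$. Moreover,
$$G\ge-\tfrac1{32}\ \text{ everywhere},\qquad G\le\tfrac1{32}\ \text{ when }|t|^2\ge8 .\tag{12}$$
The first bound follows from $-\sum_j\psi(v_j)\le\sum_{n\ge2}(v/8)^n/n!^2\le e^{v/2}/32$. The second follows from $G\le ve^{-v/2}/16$.

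The function $G^*e^{v/2}-\sum_j\psi(v_j)$ on $[0,\infty)^q$ is symmetric, is $\frac1{512}$-strongly convex, and has minimum zero. Its unique minimizer has the form $(r_0^2,\dots,r_0^2)$. The upper bounds on $G$ give $1/2\le qr_0^2\le8$. Thus $G$ is maximal exactly on
$$\mathbb T=\{t:|t_j|=r_0\text{ for all }j\}.$$
Strong convexity and $|v_j-r_0^2|\ge r_0\,\bigl||t_j|-r_0\bigr|$ yield
$$G(t)\le G^*-\frac{\operatorname{dist}(t,\mathbb T)^2}{2^{17}q}\qquad\text{for }|t|^2\le8 .\tag{13}$$

*Step 2: the constraints.* Consider the normalized Fejér kernel
$$\varphi(\theta)=\Bigl(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Bigr)^2.$$
Its translates by multiples of $2\pi/m$ sum to 1, and $\varphi(0)=1$. A point of $\mathbb T$ with angles $\theta_j$ therefore defines a random assignment, in which variable $j$ independently equals $a$ with probability $\varphi(\theta_j-2\pi a/m)$. Every deterministic assignment arises in this way.

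Let $P_c(\theta)\in[0,1]$ be the probability that constraint $c$ is violated. It is a trigonometric polynomial in at most $w$ angles, of degree less than $m$ in each.

Take the product of the circles of radius $q^{-1/2}$ in the planes used by $c$. It lies in the unit ball. On this product, give $\sigma$ the density $e^{i\langle l,\theta\rangle}$ with respect to uniform probability, where all $|l_j|<m$. On $\mathbb T$, the function $f_\sigma$ equals the same character times a factor of at least
$$e^{-5}\prod_jI_{|l_j|}(r_0q^{-1/2})\ge e^{-5}(4qm)^{-wm}.$$
Here we used $I_l(x)\ge(x/2)^l/l!$. Dividing the Fourier coefficients of $P_c$ by these factors gives a real measure $\sigma_c$ with $f_{\sigma_c}=P_c$ on $\mathbb T$ and
$$\|\sigma_c\|\le\Lambda/s,\qquad\Lambda:=s\,e^5(2m)^w(4qm)^{wm}.$$

Set $\delta=2^{-19}/(q\Lambda^2)$ and $\sigma=\sigma_0-\delta\sum_c\sigma_c$. Let $n_{\min}$ be the least number of constraints violated by any assignment. The function $\sum_cf_{\sigma_c}$ is $\Lambda$-Lipschitz and is at least $n_{\min}$ on $\mathbb T$. By (13), for $|t|^2\le8$,
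$$f_\sigma(t)\le G^*-\delta n_{\min}+\max_{u\ge0}\Bigl(\delta\Lambda u-\frac{u^2}{2^{17}q}\Bigr)=G^*-\delta n_{\min}+\frac\delta{16}.$$
If $n_{\min}=0$, then $f_\sigma=G^*$ at some point of $\mathbb T$.

*Step 3: a finite prompt.* For $|x|\le1$, Cauchy–Schwarz applied to the exponential series gives
$$\Bigl|K_t(x)-e^{-(|x|^2+|t|^2)/2}\sum_{n<M}\frac{\langle x,t\rangle^n}{n!}\Bigr|\le M!^{-1/2}.$$
Each of the $q+s$ components of $\sigma$ lies in a subspace of dimension at most $2w$. By Carathéodory's theorem, it can be replaced by at most $M^{2w}+1$ atoms from its support, without increasing its norm or changing its integrals of $e^{-|x|^2/2}x^\alpha$ for $|\alpha|<M$. Call the resulting sum $\tilde\sigma$, and put $\tilde G=f_{\tilde\sigma}$. For some $M=O(\beta)$,
$$\|\tilde G-f_\sigma\|_\infty\le14q\,M!^{-1/2}\le\delta/16.$$

Put $\vartheta=G^*-\delta/2>0.043$, $n_1=q(M^{2w}+1)$ and $N=12sn_1$. Represent each nonzero atom of $(\lambda_0/\vartheta)\tilde\sigma$, of weight $a$, by $\lceil N|a|\rceil$ examples at its location whose equal labels sum to $Na$. These labels lie in $[-1,1]$.

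After this scaling, the part coming from $\sigma_0$ has norm at most $0.41$, so it uses at most $0.41N+n_1\le N/2$ examples. Each constraint has norm at most $1/(4s)$, so it uses at most $N/(2s)$. Pad the blocks to these lengths with examples $(0,0)$. This proves (i), and gives
$$J(\mu)-J(0)=\tfrac12\|f_\mu\|_N^2+\frac{\lambda_0}\vartheta\Bigl(\vartheta\|\mu\|-\int\tilde G\,d\mu\Bigr).\tag{14}$$

*Step 4: the gap.* Let $\Delta=\lambda_0\delta/\vartheta$, and suppose $J(\mu)\le J^*+\epsilon$. By (12), we have $\tilde G\ge-0.032$ everywhere and $\tilde G\le0.032$ for $|t|^2\ge8$. For $|t|^2\le8$, Steps 2 and 3 give
$$\tilde G\le\vartheta+5\delta/8-\delta n_{\min}.$$

If the instance is unsatisfiable, then $|\tilde G|\le\vartheta-3\delta/8$ everywhere. By (14), $|f_\mu(0)|\le\|\mu\|\le3\epsilon/\Delta$.

If it is satisfiable, then $\tilde G(t_0)\ge\vartheta+7\delta/16$ at some $t_0$. An atom of mass $7\Delta/16$ at $t_0$ shows that $J^*\le J(0)-\Delta^2/11$. Since $40e^{-4}>5/8$, we also have $|\tilde G(t)-40\delta K_t(0)|\le\vartheta$ for all $t$. Then (14) gives
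$$-\Delta^2/11+\epsilon\ge J(\mu)-J(0)\ge-40\Delta f_\mu(0),$$
so $f_\mu(0)\ge\Delta/500$. Allowing for the output error $\epsilon\le10^{-4}\Delta$ proves (ii). ∎

### D.2 Proof of Theorem 2

**Lemma 13.** On prompts with $R=1$, a transformer of size $S$ can be evaluated to accuracy $\epsilon$ by a Boolean circuit of size $(SN\log(1/\epsilon))^{O(1)}$. If it is averaging and the context is split between two parties, they can evaluate it by exchanging $(S\log(1/\epsilon))^{O(1)}$ bits.

*Proof.* Attention returns convex combinations of values, so each layer increases the largest token norm by a factor of at most $2^{O(S)}$. All states are thus bounded by $2^{O(S^2)}$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. On these states, each layer is therefore $2^{O(S^2)}$-Lipschitz in the largest token norm, independently of $N$.

It follows that $O(S^3+\log(1/\epsilon))$ bits per coordinate suffice. A circuit of polynomial size evaluates each layer to this precision, subtracting the largest score before exponentiating. For an averaging layer, the parties need only exchange their rounded contributions to the mean state. ∎

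The two cases of Proposition 12(ii) differ by more than $2\epsilon$, so either simulation distinguishes them. For (a) and (b), take
$$q=\min\{\lfloor d/2\rfloor,\lfloor1/(400\lambda_0)\rfloor\}=\Theta(d_*).$$

*Proof of (a).* Take $m=\lfloor\sqrt{\log(1/\epsilon)}\rfloor$, $w=q$ and $s=2$. Then $\beta=o(\log(1/\epsilon))$, so Proposition 12 applies for small $\epsilon$.

One party has a set $A\subseteq\mathbb Z_m^q$ and the other a set $B\subseteq\mathbb Z_m^q$. The two constraints require membership in $A$ and in $B$. Each party can build its own block, and the solver's output decides whether $A\cap B$ is empty. The pairs $(A,A^c)$ form a fooling set, so this requires at least $m^q$ bits. Thus $(S\log(1/\epsilon))^{O(1)}\ge m^q$, which proves (a) once $q$ exceeds an absolute constant.

*Proof of (b).* Take a large $n$ at which ETH applies. Split the $n$ Boolean variables into $q$ groups, and treat each group as one variable in $\mathbb Z_m$, with $m=2^{\lceil n/q\rceil}$. Use $w=3$ and one constraint for each of the $s=(2n)^3$ possible clauses. An absent clause gives the trivial constraint. Each block of the prompt then has two possible values, selected by one input bit, and both can be hard-wired into a circuit.

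Set $\log(1/\epsilon)=m^2$. For large $n$, Proposition 12 applies with $N\le m^{O(1)}$. Lemma 13 and ETH give
$$(Sm)^{O(1)}\ge2^{\delta_0n}\ge(m/2)^{\delta_0q}.$$
This proves (b) once $q$ exceeds a constant depending on $\delta_0$.

*Proof of (c).* Use the same reduction with $q=n$, $m=2$, $d=2n$ and $\lambda_0=1/(400n)$. Now $\beta=O(\log n)$, so $N$ and $1/\epsilon=10^4\Delta^{-2}$ are polynomial in $n$. Therefore $(Sn)^{O(1)}\ge2^{\delta_0n}$, which proves (c).

The length $N\ge8n^4$ does not depend on $\lambda_0$. For fixed $\lambda$ and large $n$, we may therefore take $\lambda_0=\lambda/N$ instead. This gives the bound $2^{N^{\Omega(1)}}$ stated in Section 5. ∎

### D.3 Proof of Proposition 3

For $a\in[0,3]$, take the 36 points $\pm ae_j$ in $\mathbb R^{18}$, all with label 1, and the query 0. Let $p_a(t)=\frac1{36}\sum_iK_t(x_i)$, and let $p^*_a=\max p_a\in[1/36,1]$.

The optimal fitted vector is unique by strict convexity, so by symmetry the residual is a constant $r$. Since $p_a^*>\lambda_0$, the zero measure is not optimal. By (3), every minimizer has the sign of $r$ and is supported on the maximizers of $p_a$. A negative measure would give a positive residual, so $r=\lambda_0/p_a^*>0$. Averaging the fitted values gives
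$$\|\mu^*\|=\frac{1-\lambda_0/p_a^*}{p_a^*}\ge\frac12,$$
which is continuous in $a$.

Consider the ratio
$$\frac{p_a(t)}{p_a(0)}=\frac{e^{-|t|^2/2}}{18}\sum_j\cosh(at_j).$$
For $t\ne0$, it increases strictly with $a$. It is at most 1 when $a\le1$. At $a=3$ it exceeds 1 somewhere, because $p_3(0)=e^{-9/2}<1/36$. Hence there is $a_*\in[1,3)$ such that the origin is the unique maximizer for $a<a_*$ and is not a maximizer for $a>a_*$.

For $0<|t|\le1/3$, the ratio is at most $e^{-|t|^2/2}(1+|t|^2/2)<1$. So every minimizer has $f_{\mu^*}(0)=\|\mu^*\|$ when $a<a_*$, and $f_{\mu^*}(0)\le e^{-1/18}\|\mu^*\|$ when $a>a_*$. The prediction jumps at $a_*$ by at least $(1-e^{-1/18})/2>2/100$, and no continuous function stays within $1/100$ of it. ∎
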